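# Sensitivity of the Scalar Tresca Problem to a Random Friction Threshold: A Logarithmic Slip on the Signorini Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We perturb the friction threshold of the three-dimensional scalar Tresca problem by bounded, centered, i.i.d. variables of variance $\sigma^2$, attached to cells of size $\varepsilon$. For a flat friction surface and a nondegenerate unperturbed solution $u_0$, we prove that
$$u_\varepsilon=u_0+\frac{\sigma\varepsilon}{\sqrt\pi}\Big(\log\frac1\varepsilon-\frac74\log\log\frac1\varepsilon\Big)W+O(\varepsilon)$$
in mean square. The function $W$ is deterministic and harmonic. It is nonzero exactly when $u_0$ has zones on which its derivative with respect to the threshold obeys Signorini conditions. The main step is a sharp effective friction law: at mean slip $\varepsilon D$, the mean friction stress falls short of the mean threshold by an amount comparable to $D^{-3/4}e^{-\sqrt\pi D/\sigma}$. The constants come from the capacity of the high points of a log-correlated field.

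**Keywords:** Tresca friction, Signorini conditions, sensitivity analysis, stochastic homogenization, log-correlated fields, presliding.

**AMS Classification:** 74M10, 35J87, 35B27, 60G70.

## 1 Introduction

**Mechanical context and motivations.** Under Tresca's law, a body can slide on its support only where the shear stress reaches a given threshold. Bourdin, Caubet and Jacob de Cordemoy [5], continuing [1], differentiated the solution of the scalar problem with respect to this threshold. Under a twice epi-differentiability assumption, they found that the derivative satisfies Signorini conditions where the body is at rest although the stress is already at the threshold. We call these parts of the boundary the *Signorini zones*. They appear, for instance, when a uniformly sheared body is about to slide.

The threshold of a real surface also has fluctuations of order one on a short length scale. Such a perturbation is small only in a weak sense, and it has no derivative. We ask what the leading response of the solution is, and whether the Signorini zones still play a role. It turns out that they produce the whole leading term.

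**Objectives and methodology.** Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. Its boundary $\Gamma$ is partitioned into measurable sets $\Gamma_{\rm D},\Gamma_{\rm N},\Gamma_{\rm T}$, with $\Gamma_{\rm T}$ in the plane $\Pi=\{x_3=0\}$. To each *cell* $q=z+[0,1)^2$, $z\in\mathbb Z^2$, attach a variable $\xi_q$. These variables are i.i.d., with
$$\mathbb E\xi_q=0,\qquad \mathbb E\xi_q^2=\sigma^2>0,\qquad |\xi_q|\le b .$$
Set $\xi=\xi_q$ on $q$, and $\xi^\varepsilon=\xi(\cdot/\varepsilon)$. Fix $f\in L^2(\Omega)$, $k\in L^2(\Gamma_{\rm N})$ and $g_0\in L^\infty(\Gamma_{\rm T})$ with $\operatorname{ess\,inf}g_0>b$. With $g_\varepsilon=g_0+\xi^\varepsilon$, we study
$$
\left\{\begin{array}{rl}
-\Delta u_\varepsilon=f&\text{in }\Omega,\\
u_\varepsilon=0&\text{on }\Gamma_{\rm D},\\
\partial_{\rm n}u_\varepsilon=k&\text{on }\Gamma_{\rm N},\\
|\partial_{\rm n}u_\varepsilon|\le g_\varepsilon,\quad u_\varepsilon\partial_{\rm n}u_\varepsilon+g_\varepsilon|u_\varepsilon|=0&\text{on }\Gamma_{\rm T}.
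\end{array}\right.\tag{TP}
$$
The solution with threshold $g_0$ is denoted by $u_0$.

The following heuristic guides the proof. In dimension three, the Newtonian potential of the noise is a log-correlated field on $\Pi$. On a Signorini zone it acts as a thin obstacle. Its highest peaks are too thin to hold the body, so the relevant level is the highest one whose excursion set has substantial capacity. In the Gaussian case, the points where the normalized field reaches $a$ times its variance have dimension $2-a^2/2$ [15]. Newtonian capacity requires dimension one. This selects $a=\sqrt2$, whereas the maximum corresponds to $a=2$.

We make this precise for a sheared layer, by duality. We then pass to (TP) by an averaged form of Evans's perturbed test function method [13]. The estimates on excursion sets adapt the barrier method for branching processes [6, 7, 18] to capacities and to non-Gaussian noise.

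The closest rigorous results that we know concern divisible sandpiles, which are discrete obstacle problems with i.i.d. forcing. On a torus with critical total mass, the solution is a random field minus its minimum. In the critical dimension its mean has logarithmic order; see [16] and, for long-range kernels like ours, [10, Theorem 3.4]. Infinite graphs are treated through optimal stopping in [3, 4]. As far as we know, these works give the order of growth in the logarithmic case, and neither the constant selected by capacity nor a second term has been identified. Other related problems are Tresca's law with periodic bulk coefficients [19] and thin obstacles on random perforations [8].

In physics, the marginal character of elastic interactions between asperities in dimension three is discussed in [9]. An exponential presliding law was postulated by Dahl [11], and an exponential relation between load and gap in rough contact was proposed by Persson [17].

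**Main result.** Throughout the paper,
$$\kappa=\frac{\sigma}{\sqrt\pi},\qquad m(s)=\kappa\Big(\log s-\frac34\log\log s\Big),\qquad n=\log\frac1\varepsilon,\qquad \mu_\varepsilon=\kappa\Big(n-\frac74\log n\Big).$$
Theorem 3.1 concerns a sheared layer with unit cells. If its mean friction stress is below the mean threshold by a small amount $\tau$, then its mean slip is $m(1/\tau)+O(1)$.

Theorem 3.5 concerns (TP). Under assumptions (H1)–(H3) below,
$$\mathbb E\,\|u_\varepsilon-u_0-\varepsilon\mu_\varepsilon W\|_{L^2(\Omega)}^2\le C\varepsilon^2 .$$
Here $W$ satisfies the boundary conditions of the derivative in [5], with zero data, except that the constraints $W\ge0$ and $W\le0$ on the two Signorini zones become $W\ge1$ and $W\le-1$. Thus a centered random perturbation of the threshold shifts the Signorini obstacles by a deterministic amount. Both terms of the shift depend on the noise only through its variance.

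**Organization of the paper.** Section 2 collects the tools. Section 3 proves the two theorems. Section 4 gives an example, which also shows that the order of the remainder is optimal. Appendix A proves the probabilistic estimates.

## 2 Notions from Probability and Functional Framework

The letters $c,C$ denote positive constants that may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$.

### 2.1 Notions from Probability

We use the inequalities of Hoeffding, Efron–Stein and Harris [2], and the Berry–Esseen theorem. We also use its $L^1$ version [14]: a sum of independent centered variables $Y_i$, of total variance $v>0$, can be coupled with a centered Gaussian $\gamma$ of variance $v$ so that
$$\mathbb E\Big|\sum Y_i-\gamma\Big|\le v^{-1}\sum\mathbb E|Y_i|^3.\tag{2.1}$$

Fix a smooth radial function $\eta:\mathbb R^2\to[0,1]$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. For $\ell=2^N$, let
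$$K(x)=\frac{\eta(x/\ell)}{2\pi|x|},\qquad Z=K*\xi .$$
The next proposition, proved in Appendix A, locates the level at which the excursion sets of $Z$ lose their capacity.

**Proposition 2.1.** *There are $N_0$ and $C$, depending only on the law of $\xi_q$, such that the following holds for $N\ge N_0$.*

*(i) For each $y>0$, the set $A_y=\{x\in[0,\ell)^2: Z(x)\ge m(\ell)+C+y\}$ is covered by a random finite family of disjoint squares $Q\subset[0,\ell)^2$ with*
$$\mathbb E\sum_Q\operatorname{side}(Q)\le C\ell e^{-y/C}.$$

*(ii) There are events $E_x$, $x\in\mathbb R^2$, defined by a measurable rule that commutes with integer translations, with $\inf_x\mathbb P(E_x)>0$. The event $E_x$ depends only on the cells contained in $B(x,3\ell)$, it implies $Z(x)\ge m(\ell)-C$, and*
$$\int_{|x-x'|\le6\ell}\frac{\mathbb P(E_x\cap E_{x'})}{\mathbb P(E_x)\mathbb P(E_{x'})}\,\frac{dx'}{|x-x'|}\le C\ell .$$

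### 2.2 Functional Framework

For a ball $B$ centered on $\Pi$, write $B^+=B\cap\{x_3>0\}$. We assume that the friction surface is flat and has a clamped rim.

**(H1)** The set $\Gamma_{\rm T}$ is nonempty and open in $\Pi$. There is $r_0\in(0,1/4]$ such that, for all $x\in\overline{\Gamma_{\rm T}}$, we have $\Omega\cap B(x,4r_0)=B^+(x,4r_0)$ and $\Gamma_{\rm N}\cap B(x,4r_0)=\emptyset$.

Let $H^1_{\rm D}(\Omega)$ be the space of $H^1$ functions vanishing on $\Gamma_{\rm D}$. For each positive threshold $g\in L^2(\Gamma_{\rm T})$, the Tresca problem has a unique solution in this space [5, Section 3.1]. Its normal derivative, defined by Green's formula with test functions in $H^1_{\rm D}(\Omega)$, lies in $L^2(\Gamma_{\rm N}\cup\Gamma_{\rm T})$, and the boundary conditions hold almost everywhere.

The variational inequality shows that the solution is a Lipschitz function of $g$, so the expectations below are well defined. A harmonic $H^1$ function with bounded normal derivative on a flat open part of the boundary is continuous up to that part.

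We say that $v$ satisfies the *upper friction condition* for $g$ if
$$\partial_{\rm n}v\ge-g,\qquad\text{and}\qquad \partial_{\rm n}v\ge g\ \text{ where }v<0.\tag{2.2}$$

**Lemma 2.2.** *Let $u$ be the Tresca solution with threshold $g$.*

*(i) Suppose that $v\in H^1(\Omega)$ satisfies $-\Delta v=f$, $v\ge0$ on $\Gamma_{\rm D}$, $\partial_{\rm n}v\ge k$ on $\Gamma_{\rm N}$, and (2.2) on $\Gamma_{\rm T}$. Then $u\le v$.*

*(ii) Suppose that $v$ is defined and satisfies these conditions only in $B^+$ and on $B\cap\Pi$, where $B=B(x_0,r)$, $x_0\in\Gamma_{\rm T}$ and $r\le r_0$. Then the even extension of $(u-v)^+$ is subharmonic in $B$.*

*Proof.* On $\Gamma_{\rm T}$, if $u>v\ge0$ then $\partial_{\rm n}u=-g\le\partial_{\rm n}v$. If $v<0$ then $\partial_{\rm n}u\le g\le\partial_{\rm n}v$. Hence $\partial_{\rm n}(u-v)\le0$ where $u>v$. For (i), test the equation of $u-v$ with $(u-v)^+$. For (ii), test it with $\varphi\min(1,(u-v)^+/\delta)$, where $0\le\varphi\in C_c^\infty(B)$, and let $\delta\to0$. ∎

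## 3 Main Result

### 3.1 Some Required Boundary Value Problems

#### 3.1.1 A Sheared Layer

Let $R$ be a positive integer and $\mathbb T=(\mathbb R/R\mathbb Z)^2$. Put independent copies of $\xi_q$ on the $R^2$ cells of $\mathbb T$. Given constants $g>b$ and $U\ge0$, let $u$ be harmonic in $\mathbb T\times(0,R)$, equal to $U$ on the top face, and subject to Tresca's law with threshold $g+\xi$ on the bottom face.

For a random function on the bottom face, write $\langle h\rangle=R^{-2}\,\mathbb E\int_{\mathbb T}h$. Define
$$D=\langle u\rangle,\qquad \rho=\partial_{\rm n}u+g+\xi,\qquad \tau=\langle\rho\rangle .$$
Thus $D$ is the mean slip and $g-\tau$ is the mean friction stress. Replacing $u$ by $u^+$ does not increase the energy, so $u\ge0$. Consequently
$$0\le\rho\le2(g+\xi),\qquad \rho u=0.\tag{3.1}$$
The number $\tau$ is continuous in $U$. It equals $g$ for $U=0$. It vanishes for large $U$, because the linear solution with flux $-(g+\xi)$ is then positive. So every value in $[0,g]$ is attained.

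**Theorem 3.1 (Effective friction law).** *There are $\tau_0\in(0,b)$ and $C$, depending only on the law of $\xi_q$, such that*
$$|D-m(1/\tau)|\le C\qquad\text{whenever }1/R\le\tau\le\tau_0 .$$
*In this range, $\tau\asymp D^{-3/4}e^{-D/\kappa}$.*

*Proof.* Let $\ell=2^N$ be the largest power of two not exceeding $1/(100\tau)$. For small $\tau_0$ we have $N\ge N_0$ and $m(\ell)=m(1/\tau)+O(1)$. Since $\ell\le R/100$, Proposition 2.1 applies on $\mathbb T$.

*Step 1: reduction to the boundary.* Let $G$ be the Neumann-to-Dirichlet operator of the bottom face, with zero values on the top face. Its symbol is $\tanh(R|\omega|)/|\omega|$, equal to $R$ at $\omega=0$. Its kernel is $R^{-1}G_1(x/R)$, where $G_1$ is a fixed function on the unit torus. This function is smooth away from $0$, and $G_1-1/(2\pi|x|)$ is smooth near $0$. Set
$$\|h\|_-^2=\langle h\,Gh\rangle,\qquad\|v\|_+^2=\langle v\,G^{-1}v\rangle,$$
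so that $|\langle hv\rangle|\le\|h\|_-\|v\|_+$.

The kernel $\tilde K=G-K$ satisfies $|\tilde K|\le C(\ell+|x|)^{-1}$ and $|\nabla\tilde K|\le C(\ell+|x|)^{-2}$. Independence and the scale-invariant embedding $\dot W^{1,4/3}\subset\dot H^{1/2}$ give
$$\|\tilde K*\xi\|_+^2\le\sigma^2\int_{\mathbb T}\tilde K\,G^{-1}\tilde K\le C\|\nabla\tilde K\|_{L^{4/3}}^2+\frac C{R^3}\Big(\int_{\mathbb T}\tilde K\Big)^2\le\frac C\ell.\tag{3.2}$$
On the bottom face, $u=U+G(\rho-g-\xi)$. Subtracting the mean, we obtain
$$u=D+G(\rho-\tau)-Z-\tilde K*\xi.\tag{3.3}$$
Put $\mathcal E=\|\rho-\tau\|_-^2$.

*Step 2: upper bound.* Let $Y$ be the periodization of $e^{-|x|/\ell}/(2\pi|x|)$. Its symbol $(|\omega|^2+\ell^{-2})^{-1/2}$ is at most a constant times that of $G$. Therefore
$$I:=\langle\rho\,(Y*\rho)\rangle\le\ell\tau^2+C\mathcal E .$$
For a square $Q$ of side at most $\ell$, we have $Y(x-x')\ge c/\operatorname{side}(Q)$ on $Q\times Q$. With the squares of Proposition 2.1(i), it follows that
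$$\Big(\int_{A_y}\rho\Big)^2\le\sum_Q\operatorname{side}(Q)\cdot\sum_Q\frac{(\int_Q\rho)^2}{\operatorname{side}(Q)}\le C\sum_Q\operatorname{side}(Q)\cdot\int_{[0,\ell)^2}\rho\,(Y*\rho).$$
The law of $(\xi,\rho)$ is invariant under integer translations. By Cauchy–Schwarz,
$$\mathbb E\int_{A_y}\rho\le C(\ell e^{-y/C})^{1/2}(\ell^2I)^{1/2}.$$
Integrate in $y$ and divide by $\ell^2$. This gives $\langle\rho Z\rangle\le\tau(m(\ell)+C)+C\sqrt{I/\ell}$.

Now multiply (3.3) by $\rho$ and use (3.1) and (3.2):
$$\tau D+\mathcal E=\langle\rho Z\rangle+\langle(\rho-\tau)\,\tilde K*\xi\rangle\le\tau(m(\ell)+C)+C\sqrt{\mathcal E/\ell}.$$
Since $\ell\asymp1/\tau$, this reads
$$D+\mathcal E/\tau\le m(\ell)+C+C\sqrt{\mathcal E/\tau}.\tag{3.4}$$

*Step 3: lower bound.* Let $\nu(x)=\mathbf 1_{E_x}/\mathbb P(E_x)$. Then $\mathbb E\nu(x)=1$ and $\langle\nu Z\rangle\ge m(\ell)-C$. Values of $\nu$ at distance greater than $6\ell$ are independent, and $|G(x)|\le C/|x|$. So Proposition 2.1(ii) gives $\|\nu-1\|_-^2\le C\ell$. By (3.3),
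$$0\le\langle\nu u\rangle=D-\langle\nu Z\rangle+\big\langle(\nu-1)\big(G(\rho-\tau)-\tilde K*\xi\big)\big\rangle .$$
Together with (3.2), this yields
$$D\ge m(\ell)-C-C\sqrt{\mathcal E/\tau}.\tag{3.5}$$

Inequalities (3.4) and (3.5) imply $\mathcal E/\tau\le C$, and then $|D-m(\ell)|\le C$. The last assertion follows because $D\asymp\log(1/\tau)$ when $\tau_0$ is small. ∎

From now on, constants may also depend on the data of (TP), but not on $\varepsilon$. Rescaled layer solutions will serve as local correctors.

**Lemma 3.2.** *Let $g=\operatorname{ess\,inf}g_0$, let $\varepsilon$ be small, and let $\varepsilon\le\tau\le\tau_0$. Let $B$ be a ball centered on $\Pi$, of radius at most $1/4$. There is a random harmonic function $\Psi_\tau\in H^1(B^+)\cap C(\overline{B^+})$ such that, on $B\cap\Pi$,*
$$\Psi_\tau\ge0,\qquad\rho^\varepsilon:=\varepsilon\partial_{\rm n}\Psi_\tau+\xi^\varepsilon\in[0,2(g+\xi^\varepsilon)],\qquad\rho^\varepsilon\Psi_\tau=0.\tag{3.6}$$
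*Moreover, with $C$ independent of $\tau$ and $B$,*
$$\Big|\mathbb E\Psi_\tau(x)-m(1/\tau)+\frac{\tau x_3}\varepsilon\Big|\le C,\qquad\operatorname{Var}\Psi_\tau(x)\le C\log\frac2{x_3}.\tag{3.7}$$

*Proof.* Take $R=\lceil1/\varepsilon\rceil$, and periodize the noise from a block of $R\times R$ cells containing $\varepsilon^{-1}(B\cap\Pi)$. Choose $U$ to produce the given $\tau$. Set $\Psi_\tau(x)=u(x/\varepsilon)-gx_3/\varepsilon$. Then (3.6) follows from (3.1) and $u\ge0$.

The function $\mathbb Eu-D-(g-\tau)x_3$ is harmonic and $\mathbb Z^2$-periodic. It has zero mean on horizontal sections, vanishes on the top face, and has bounded flux on the bottom face. The energy identity, the trace inequality and Poincaré's inequality on sections bound its $H^1$ norm on a period column, uniformly in $R$. Local elliptic estimates then bound it pointwise. With Theorem 3.1, this gives the first estimate in (3.7).

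Let $\mathbf G$ be the Green function of the layer, with Neumann condition below and Dirichlet condition above. By scaling, $0\le\mathbf G(x,y)\le C/|x-y|$. If $\xi_q$ is changed, then $u+2b\int_q\mathbf G(\cdot,y)\,dy$ satisfies (2.2) for the new threshold. The proof of Lemma 2.2(i) shows that $u(x)$ changes by at most $C\int_q|x-y|^{-1}dy$. By Efron–Stein and Cauchy–Schwarz,
$$\operatorname{Var}u(x)\le C\int_{\mathbb T}|x-y|^{-2}dy\le C\log(2R/x_3).\qquad∎$$

#### 3.1.2 The Limit Problem

We use the four zones of [5], and assume that $u_0$ degenerates at most polynomially at their junctions.

**(H2)** There is a finite union $J\subset\overline{\Gamma_{\rm T}}$ of compact regular $C^1$ arcs, containing the boundary of $\Gamma_{\rm T}$ in $\Pi$. The set $\Gamma_{\rm T}\setminus J$ is partitioned into relatively open, possibly empty sets $\Sigma_{\rm N},\Sigma_{\rm D},\Sigma_+,\Sigma_-$. With $d=\operatorname{dist}(\cdot,J)$ and some $c_0,p>0$, we have almost everywhere
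$$
\begin{array}{ll}
|u_0|\ge c_0d^p&\text{on }\Sigma_{\rm N},\\
u_0=0,\quad|\partial_{\rm n}u_0|\le g_0-c_0d^p&\text{on }\Sigma_{\rm D},\\
u_0=0,\quad\partial_{\rm n}u_0=\mp g_0&\text{on }\Sigma_\pm .
\end{array}
$$

**(H3)** We have $\pm u_0\ge0$ on the part of $\Gamma_{\rm T}$ lying in some neighborhood of $\overline{\Sigma_\pm}$.

The Signorini zones are $\Sigma_\pm$. Assumption (H3) is automatic if $\partial_{\rm n}u_0/g_0$ is uniformly continuous on $\Gamma_{\rm T}$. After decreasing $r_0$, we may suppose that it holds within distance $r_0$ of $\Sigma_\pm$.

The limit problem is
$$
\left\{\begin{array}{rl}
\Delta W=0&\text{in }\Omega,\\
W=0&\text{on }\Gamma_{\rm D}\cup\Sigma_{\rm D},\\
\partial_{\rm n}W=0&\text{on }\Gamma_{\rm N}\cup\Sigma_{\rm N},\\
W=\pm1&\text{on }\Sigma_\pm .
\end{array}\right.\tag{LP}
$$
Its boundary values may jump across $J$. A *solution* is therefore a bounded function, of class $H^1$ away from $J$, that takes the prescribed values on $\Gamma_*=\Gamma_{\rm D}\cup\Sigma_{\rm D}\cup\Sigma_+\cup\Sigma_-$. It must satisfy $\int_\Omega\nabla W\cdot\nabla\varphi=0$ for all $\varphi\in H^1(\Omega)$ vanishing on $\Gamma_*$ and near $J$.

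We need two barriers. By (H1), the set $\{x\in\Gamma_{\rm D}:\operatorname{dist}(x,\Gamma_{\rm T})\ge2r_0\}$ has positive measure. Let $\phi$ be harmonic, zero on this set, and of unit flux on the rest of $\Gamma$. The maximum principle and Stampacchia's truncation argument give $0\le\phi\le C$. For a large constant $C_L$, put
$$L(x)=1+C_L\phi(x)+\int_J\frac{d\mathcal H^1(y)}{|x-y|}.$$
Since $\mathcal H^1(J\cap B(y,s))\asymp s$ for $y\in J$ and $s\le1$, we have
$$L\asymp\log(2+1/d),\qquad\partial_{\rm n}L\ge1\ \text{ on }\Gamma_{\rm N}\cup(\Gamma_{\rm T}\setminus J).\tag{3.8}$$
The even extension of $L$ is superharmonic in each ball $B(x_0,r_0)$ with $x_0\in\Gamma_{\rm T}$.

**Lemma 3.3.** *Problem (LP) has a unique solution, and $|W|\le1$. It is continuous on $\Omega\cup(\Gamma_{\rm T}\setminus J)$. There are $c_1,C_1>0$ such that:*

*(i) $W\le1-c_1x_3$ in $B^+(x_0,r_0)$, for all $x_0\in\Gamma_{\rm T}$;*

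*(ii) $|W-W(x_0)|\le C_1x_3/r$ in $B^+(x_0,r)$, for all $x_0\in\Sigma_{\rm D}\cup\Sigma_+\cup\Sigma_-$, where $r=\min(d(x_0)/2,r_0)$.*

*Proof.* The function equal to $\pm\min(1,d/\delta)$ on $\Sigma_\pm$ and to zero elsewhere on $\Gamma$ is Lipschitz. Minimize the Dirichlet integral with these values on $\Gamma_*$. The minimizers are bounded by $1$ in absolute value. By Caccioppoli's inequality they are bounded in $H^1$ away from $J$. A weak limit as $\delta\to0$ solves (LP).

If $W'$ is another solution, then $W-W'-\delta L$ is negative near $J$ and on $\Gamma_*$. Testing with its positive part gives $W-W'\le\delta L$ for all $\delta>0$. Uniqueness follows.

Continuity follows by reflection. For (ii), extend $W-W(x_0)$ oddly to $B(x_0,2r)$ and use the interior gradient estimate. For (i), note that $1-W$ is positive and harmonic in $\Omega$. It is bounded below on the compact set of points $(x',r_0)$ with $\operatorname{dist}(x',\Gamma_{\rm T})\le r_0$. Harnack's inequality in the ball of radius $r_0$ about such a point gives $1-W(x',x_3)\ge c_1x_3$ for $0<x_3\le r_0$. ∎

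Since $|W|\le1$, we have $\pm\partial_{\rm n}W\ge0$ on $\Sigma_\pm$. So $W$ does satisfy Signorini's conditions there, with obstacles $\pm1$.

### 3.2 Sensitivity Analysis of the Random Tresca Problem

#### 3.2.1 Preliminary Bounds

**Lemma 3.4.** *For small $\varepsilon$,*
$$\mathbb E\|u_\varepsilon-u_0\|_{L^\infty(\Omega)}\le C\varepsilon n,\qquad\mathbb P\big(\|u_\varepsilon-u_0\|_{L^\infty(\Omega)}\ge\sqrt\varepsilon\big)\le C\varepsilon,\tag{3.9}$$
*and, for $x\in\Omega$,*
$$\operatorname{Var}u_\varepsilon(x)\le C\varepsilon^2\log\Big(2+\frac1{\operatorname{dist}(x,\Gamma_{\rm T})}\Big).\tag{3.10}$$

*Proof.* For bounded $h$, let $\mathcal Sh(x)=\int_{\Gamma_{\rm T}}\frac{h(y)}{2\pi|x-y|}dy$. This function is harmonic outside $\overline{\Gamma_{\rm T}}$, and $\partial_{\rm n}\mathcal Sh=h$ on $\Gamma_{\rm T}$. Set
$$\chi=-\partial_{\rm n}u_0/g_0,\qquad X=\mathcal S(\chi\xi^\varepsilon),\qquad X^*=\sup_{\mathbb R^3}|X|=\max_{\overline{\Gamma_{\rm T}}}|X|.$$
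We have $|\chi|\le1$, and $\chi=-1$ where $u_0<0$. Also $|\nabla X|\le CX^*$ on $\Gamma_{\rm N}$.

The function $v=u_0-X+X^*+CX^*\phi$ satisfies $v\ge u_0$, and $\partial_{\rm n}v\ge-\chi g_\varepsilon$ on $\Gamma_{\rm T}$. Lemma 2.2(i) gives $u_\varepsilon\le v$. With the symmetric bound, $\|u_\varepsilon-u_0\|_{L^\infty}\le CX^*$.

Each $X(x)$ is a linear combination of the $\xi_q$, whose squared coefficients sum to at most $C\varepsilon^2n$. Moreover $X$ has a deterministic $C^{1/2}$ bound. Hoeffding's inequality on a net of mesh $\varepsilon^2$ in $\overline{\Gamma_{\rm T}}$ gives
$$\mathbb P\big(X^*\ge(C+s)\varepsilon\big)\le C\varepsilon^{-4}e^{-cs^2/n}\qquad(s>0).$$
This proves (3.9).

Next, let $u,u'$ be the solutions for bounded thresholds $g,g'$. Lemma 2.2(i) gives
$$u\le u'+\mathcal S|g-g'|+C\|g-g'\|_{L^1}\,\phi .$$
Hence changing $\xi_q$ changes $u_\varepsilon(x)$ by at most $C\int_{\varepsilon q\cap\Gamma_{\rm T}}|x-y|^{-1}dy$. Efron–Stein and Cauchy–Schwarz bound the variance by $C\varepsilon^2\int_{\Gamma_{\rm T}}|x-y|^{-2}dy$, which proves (3.10). ∎

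#### 3.2.2 The Expansion of the Solution

**Theorem 3.5.** *Assume (H1)–(H3), and let $W$ solve (LP). For all sufficiently small $\varepsilon$,*
$$\big|\mathbb Eu_\varepsilon(x)-u_0(x)-\varepsilon\mu_\varepsilon W(x)\big|\le C\varepsilon\log\Big(2+\frac1{d(x)}\Big)\quad\text{on }\Omega\cup(\Gamma_{\rm T}\setminus J),\tag{3.11}$$
*and*
$$\mathbb E\,\Big\|u_\varepsilon-u_0-\frac{\sigma\varepsilon}{\sqrt\pi}\Big(\log\frac1\varepsilon-\frac74\log\log\frac1\varepsilon\Big)W\Big\|_{L^2(\Omega)}^2\le C\varepsilon^2.\tag{3.12}$$
*In particular, $u_\varepsilon-u_0=O(\varepsilon)$ in mean square if and only if $\Sigma_+\cup\Sigma_-=\emptyset$.*

*Proof.* Estimate (3.12) follows from (3.10) and (3.11) by integration. The last assertion follows because $W=0$ exactly when both Signorini zones are empty. Changing $(f,k)$ into $(-f,-k)$ changes the signs of $u_\varepsilon$, $u_0$ and $W$. It therefore suffices to prove the upper bound in (3.11).

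Write
$$w=\frac{u_\varepsilon-u_0}\varepsilon,\qquad\bar w=\mathbb Ew,\qquad\mu=\mu_\varepsilon,\qquad\Theta=\bar w-\mu W-\Lambda L.$$
We show that $\Theta\le0$ for a large constant $\Lambda$. The constants below do not depend on $\Lambda$. Set $\alpha=1/(4p+4)$.

*Step 1: location of a positive maximum.* On $\Sigma_{\rm N}\cap\{d\ge\varepsilon^\alpha\}$, assumption (H2) gives $|u_0|>\sqrt\varepsilon$. By (3.9), outside an event of probability at most $C\varepsilon$, the functions $u_\varepsilon$ and $u_0$ have the same sign on this set. In that case $\varepsilon\partial_{\rm n}w=-\chi\xi^\varepsilon$ there. Both sides are always bounded, and the right side is centered. Hence
$$|\partial_{\rm n}\bar w|\le C\quad\text{on }\Sigma_{\rm N}\cap\{d\ge\varepsilon^\alpha\}.$$
Also $|\bar w|+\mu|W|\le Cn$.

For large $\Lambda$, (3.8) now shows that $\Theta\le0$ on $\{d\le\varepsilon^\alpha\}$ and on $\Gamma_{\rm D}$. It also shows that $\partial_{\rm n}\Theta\le0$ on $\Gamma_{\rm N}$ and on $\Sigma_{\rm N}\cap\{d\ge\varepsilon^\alpha\}$.

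Let $M$ be the maximum of $\Theta^+$ on the compact set
$$(\Sigma_{\rm D}\cup\Sigma_+\cup\Sigma_-)\cap\{d\ge\varepsilon^\alpha\},$$
with $M=0$ if this set is empty. Testing with $(\Theta-M)^+$ gives $\Theta\le M$ in $\Omega$. Suppose that $M>0$, and let $x_0$ be a point of this compact set where $M$ is attained. With $h=M+\Lambda L$,
$$\bar w\le\mu W+h\ \text{ in }\Omega,\qquad\text{with equality at }x_0.\tag{3.13}$$

*Step 2: a local comparison function.* Let $r=r_0$ if $x_0\in\Sigma_+$, and $r=\min(d(x_0)/2,r_0)$ otherwise. Put $B=B(x_0,r)$. In all cases $r\ge\varepsilon^\alpha/2$ and $d\le Cr$ on $B$. Thus
$$1\le\log(2/r)\le n,\qquad L\ge c\log(2/r)\ \text{ on }B^+.\tag{3.14}$$
We construct a random harmonic function $V$ and a number $\beta\le C\log(2/r)$ with two properties. First, Lemma 2.2(ii) applies to $u_\varepsilon$ and $v=u_0+\varepsilon V$. Second,
$$\mathbb EV\ge\mu W+\beta+cn\frac{x_3}r-C\ \text{ in }B^+,\qquad\mathbb EV(x_0)\le\mu W(x_0)+\beta+C.\tag{3.15}$$
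In each case below, $\tau\in[\varepsilon,\tau_0]$ for small $\varepsilon$.

*Case $x_0\in\Sigma_+$.* Take
$$\tau=c_1\varepsilon\mu/2,\qquad V=\Psi_\tau,\qquad\beta=m(1/\tau)-\mu.$$
By (H3) and (3.6), $v\ge0$ on $B\cap\Pi$. On $B\cap\Gamma_{\rm T}$ we have $\partial_{\rm n}v=\partial_{\rm n}u_0+\rho^\varepsilon-\xi^\varepsilon\ge-g_\varepsilon$. Estimates (3.15) follow from (3.7) and Lemma 3.3(i). Finally, $\log(1/\tau)=n-\log n+O(1)$, so
$$m(1/\tau)=\kappa\Big(n-\log n-\frac34\log n\Big)+O(1).$$
Thus $\beta=O(1)$. This computation is the origin of the coefficient $7/4$.

*Case $x_0\in\Sigma_-$.* Here $B\cap\Pi\subset\Sigma_-$. Take
$$\tau=2C_1\varepsilon\mu/r,\qquad V=-\Psi_\tau,\qquad\beta=\mu-m(1/\tau).$$
Then $\partial_{\rm n}v=g_\varepsilon-\rho^\varepsilon\ge-g_\varepsilon$, and $\partial_{\rm n}v=g_\varepsilon$ where $v<0$. Estimates (3.15) follow from (3.7) and Lemma 3.3(ii). Since $\log(1/\tau)=n-\log n-\log(1/r)+O(1)\asymp n$, we have $\beta=\kappa\log(1/r)+O(1)$.

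*Case $x_0\in\Sigma_{\rm D}$.* Here $B\cap\Pi\subset\Sigma_{\rm D}\cap\{d\ge r\}$. Take
$$\tau=\min(c_0r^p/2,\tau_0),\qquad V=\Psi_\tau+2\tau x_3/\varepsilon,\qquad\beta=m(1/\tau)\le C\log(2/r).$$
On $B\cap\Pi$ we have $v\ge0$ and $\partial_{\rm n}v\ge\partial_{\rm n}u_0-2\tau-\xi^\varepsilon\ge-g_\varepsilon$. Moreover $\mathbb EV=\beta+\tau x_3/\varepsilon+O(1)$, and $\tau r/\varepsilon\ge c\varepsilon^{-3/4}\ge2C_1\mu$. Lemma 3.3(ii) gives (3.15).

*Step 3: contradiction.* Let $\operatorname{avg}$ denote the average over $B^+$. By Lemma 2.2(ii), for every realization,
$$(w-V)(x_0)\le\operatorname{avg}\,(w-V)^+ .$$
Take expectations, and use $\mathbb EF^+\le(\mathbb EF)^++(\operatorname{Var}F)^{1/2}$. By (3.7) and (3.10), the variances of $w$ and $V$ are at most $C\log(2/x_3)$. With (3.13) and (3.15), we obtain
$$h(x_0)-\beta\le\operatorname{avg}\Big(h-\beta-cn\frac{x_3}r\Big)^++C\sqrt{\log(2/r)}.$$
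Superharmonicity gives $\operatorname{avg}h\le h(x_0)$. Since $(s-t)^+=s-\min(s,t)$, it follows that
$$\operatorname{avg}\,\min\Big(h-\beta,\ cn\frac{x_3}r\Big)\le C\sqrt{\log(2/r)}.$$
By (3.14), $h-\beta\ge(c\Lambda-C)\log(2/r)$, which is positive for large $\Lambda$. Keeping only the region $x_3\ge r/2$, we find
$$\min\big((c\Lambda-C)\log(2/r),\ n\big)\le C\sqrt{\log(2/r)}.$$
As $1\le\log(2/r)\le n$, this is impossible when $\Lambda$ and $n$ are large. Hence $M=0$. ∎

## 4 An Explicit Example

Let $\Omega=(-1,1)^2\times(0,1)$. Let $\Gamma_{\rm T}$ be the open disc of radius $1/2$ at the center of the bottom face, and let $\Gamma_{\rm D}$ be the rest of that face. Take $f=0$ and $g_0$ constant. Apply a constant traction $k=s\ge0$ on the top face, and $k=0$ on the lateral faces. Let $J$ be the boundary circle of $\Gamma_{\rm T}$.

Let $\zeta\in H^1_{\rm D}(\Omega)$ be harmonic, with flux $1$ on $\Gamma_{\rm T}$ and $0$ on $\Gamma_{\rm N}$. Comparison on half-balls and scaling give $\zeta\ge cd$ on $\Gamma_{\rm T}$. Assumptions (H1)–(H3) then hold for every $s$, and Theorem 3.5 gives the following.

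| Load | $u_0$ | Zone | Root mean square size of $u_\varepsilon-u_0$ |
|---|---|---|---|
| $s<g_0$ | $sx_3$ | $\Gamma_{\rm T}=\Sigma_{\rm D}$ | $O(\varepsilon)$ |
| $s=g_0$ | $sx_3$ | $\Gamma_{\rm T}=\Sigma_+$ | $\asymp\varepsilon\log(1/\varepsilon)$ |
| $s>g_0$ | $sx_3+(s-g_0)\zeta$ | $\Gamma_{\rm T}=\Sigma_{\rm N}$ | $O(\varepsilon)$ |

At the onset of sliding, $s=g_0$, the expected slip is $\varepsilon\mu_\varepsilon+O(\varepsilon)$, uniformly on compact subsets of the disc.

No deterministic correction can reduce the remainder to $o(\varepsilon)$ in general. Indeed, for $s>g_0+b$ the whole disc slips for every realization, so $u_\varepsilon-u_0$ is linear in $\xi$. Let $\zeta_1\in H^1_{\rm D}(\Omega)$ solve $-\Delta\zeta_1=1$, with zero flux outside $\Gamma_{\rm D}$. Then
$$\int_\Omega(u_\varepsilon-u_0)=-\int_{\Gamma_{\rm T}}\xi^\varepsilon\zeta_1 .$$
The variance of this quantity is asymptotic to $\sigma^2\varepsilon^2\|\zeta_1\|_{L^2(\Gamma_{\rm T})}^2$. The norm is nonzero because $\int_{\Gamma_{\rm T}}\zeta_1=\int_\Omega\zeta>0$.

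## 5 Conclusions

The zones that make the Tresca derivative in [5] a Signorini problem also govern the response to small-scale disorder in the threshold. In dimension three they undergo a deterministic slip that exceeds the random fluctuations by a logarithmic factor. We determined this slip up to $O(\varepsilon)$. The underlying effective law is exponential, as in Dahl's model, with the explicit slip length $\sigma\varepsilon/\sqrt\pi$ and a power correction of exponent $-3/4$. Curved friction surfaces and linear elasticity are not covered here. For elasticity, the comparison principle used in Section 3.2 is unavailable.

## Appendix A. Excursion Sets of the Potential of the Noise

We prove Proposition 2.1. Constants depend only on the law of $\xi_q$, and on $A$ where it appears. The letter $k$ now denotes an integer. Put $t_j=j\log2$ and $s_j=2^{N-j}$.

### A.1 Two Estimates for Random Walks

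Call $(T_j)_{0\le j\le k}$ an *$A$-walk* if $T_0=0$, its increments $\Delta_j$ are independent and centered, $\mathbb Ee^{\Delta_j^2/A}\le2$, and $|\operatorname{Var}T_j-t_j|\le A$.

For $y,u\ge0$ and $v\in\mathbb R$, let $\mathcal B_k(y,u,v)$ be the set of paths such that
$$T_k\in[v,v+1],\qquad T_j\le y\ \text{ and }\ T_j-T_k\le u+2\log(1+k-j)\quad\text{for all }j<k.$$
The following ballot estimate is of a standard type. The use of a correlation inequality with optional stopping follows [12].

**Lemma A.1.** *For an $A$-walk, $\mathbb P(T\in\mathcal B_k(y,u,v))\le C(1+y)(1+u)(k+1)^{-3/2}$.*

*Proof.* Let $\vartheta$ be the first $j$ with $T_j>u+2\log(1+j)$, and let $p_j=\mathbb P(\vartheta>j)$. The second and fourth moments give $\mathbb ET_k^-\ge c\sqrt k$ for large $k$. Both $T_k^-$ and $\mathbf 1_{\vartheta>k}$ are nonincreasing functions of the increments. Harris's inequality and optional stopping give
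$$c\sqrt k\,p_k\le\mathbb E[T_k^-;\vartheta>k]\le\mathbb ET_{\vartheta\wedge k}^-=\mathbb ET_{\vartheta\wedge k}^+ .$$
Furthermore,
$$T_{\vartheta\wedge k}^+\le u+3\log(1+\vartheta\wedge k)+\sum_j\big(|\Delta_j|-\log(1+j)\big)^+,$$
and the sum has bounded expectation. Therefore
$$\sqrt{k+1}\,p_k\le C(1+u)+C\sum_{j<k}\frac{p_j}{j+1},$$
which is also trivially true for bounded $k$. Since $\sum(j+1)^{-3/2}<\infty$, the discrete Gronwall lemma yields $p_k\le C(1+u)(k+1)^{-1/2}$.

Apply this bound to the first $\lfloor k/3\rfloor$ steps of $T$, with $y$ in place of $u$. Apply it also to the first $\lfloor k/3\rfloor$ steps of the $2A$-walk $T_{k-j}-T_k$. These two groups of increments are independent. Given both, the sum of the other increments must lie in a fixed unit interval. By Berry–Esseen, this has probability at most $C(k+1)^{-1/2}$. ∎

Write $\hat\xi_q=\xi_q/\sigma$. Consider
$$S_j=\sum_{q\in\mathcal A_j}a_q\hat\xi_q,\qquad H=\sum_qh_q\hat\xi_q,$$
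where $\emptyset=\mathcal A_0\subset\dots\subset\mathcal A_k$ are finite sets, $a_q=0$ outside $\mathcal A_k$, and $H$ is a finite sum. Assume that
$$|\operatorname{Var}S_j-t_j|\le A,\qquad\sum_q\big(|a_q|^3+h_q^2+|a_qh_q|\big)\le A.\tag{A.1}$$
For $\lambda\in[1,2]$, set
$$U_j=S_j-\lambda t_j,\qquad\pi_k=e^{-\lambda^2t_k/2}(k+1)^{-3/2}.$$

**Lemma A.2.** *Let $\mathbb Q$ be the probability with density proportional to $e^{\lambda S_k+H}$. Then*
$$e^H\,d\mathbb P\asymp e^{-\lambda^2t_k/2-\lambda U_k}\,d\mathbb Q.\tag{A.2}$$
*Under $\mathbb Q$, the process $U$ differs from a $C$-walk by a bounded deterministic sequence. Consequently,*
$$\mathbb E\big[e^H;U\in\mathcal B_k(y,u,v)\big]\le C(1+y)(1+u)e^{-\lambda v}\pi_k.\tag{A.3}$$

*Proof.* The function $\varphi(s)=\log\mathbb Ee^{s\hat\xi_q}$ has bounded third derivative. Hence
$$\varphi(s)=s^2/2+O(|s|^3),\qquad\varphi'(s)=s+O(s^2),\qquad\varphi''(s)=1+O(|s|).$$
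Put $\theta_q=\lambda a_q+h_q$. By (A.1), $\sum|\theta_q|^3\le C$ and $\sum\varphi(\theta_q)=\lambda^2t_k/2+O(1)$. This gives (A.2).

Under $\mathbb Q$, the $\hat\xi_q$ remain independent and bounded, with means $\varphi'(\theta_q)$ and variances $\varphi''(\theta_q)$. By Hölder's inequality, $S_j$ has mean $\lambda t_j+O(1)$ and variance $t_j+O(1)$. Its centered increments are uniformly sub-Gaussian by Hoeffding's inequality. Now (A.3) follows from (A.2) and Lemma A.1. ∎

To apply these lemmas, write
$$\hat Z(x)=\frac{\sqrt{2\pi}}\sigma Z(x)=\sum_qa_q(x)\hat\xi_q,\qquad a_q(x)=\int_q\frac{\eta((x-y)/\ell)}{\sqrt{2\pi}\,|x-y|}\,dy .$$
In this normalization, $m(\ell)$ corresponds, up to a bounded error, to
$$m_N=\sqrt2\,t_N-\frac3{2\sqrt2}\log(N+1).$$
We have $0\le a_q(x)\le C(1+\operatorname{dist}(x,q))^{-1}$. If $\operatorname{dist}(x,q)\ge1$, then also $|\nabla^ia_q(x)|\le C\operatorname{dist}(x,q)^{-1-i}$ for $i=1,2$.

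A *chain at $x$* is a decreasing sequence of unions of cells $P_0\supset\dots\supset P_N$ with $B(x,s_j)\subset P_j\subset B(x,3s_j)$. It defines a walk
$$S_j(x)=\sum_{q\subset P_0\setminus P_j}a_q(x)\hat\xi_q .$$
For $\operatorname{dist}(x,q)\ge1$, the number $a_q(x)^2$ differs from $\int_q\frac{\eta((x-y)/\ell)^2}{2\pi|x-y|^2}dy$ by $O(\operatorname{dist}(x,q)^{-3})$. Hence $\operatorname{Var}S_j(x)=t_j+O(1)$, and (A.1) holds with $H=0$. Also $|\hat Z(x)-S_N(x)|\le C$.

Both parts of the proof end with the elementary bound
$$\sum_{k=0}^N\omega_k\le C,\qquad\text{where }\ \omega_k=\Big(\frac{N+1}{(k+1)(N+1-k)}\Big)^{3/2}.\tag{A.4}$$

### A.2 Proof of Proposition 2.1(i)

For $x\in[0,\ell)^2$, let $P_j(x)$ be the concentric triple of the dyadic square of side $s_j$ containing $x$. This is a chain. Take $\lambda=\sqrt2$ and
$$\beta_j=y-\frac3{2\sqrt2}\log\frac{N+1}{N+1-j}.$$
Call a dyadic square $Q\subset[0,\ell)^2$ of side $s_k$ *high* if $\sup_QU_k\ge\beta_k$. The square $[0,\ell)^2$ is not high. The maximal high squares are disjoint and cover $\{S_N\ge m_N+y\}$.

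Fix $Q$ of side $s_k$ and center $x_Q$. The function $F=S_k-S_k(x_Q)$ is smooth on $Q$. Applying the fundamental theorem of calculus in each variable gives
$$O_Q:=\sup_Q|F|\le\sum_{\iota\in\{0,1\}^2}\frac1{|Q|}\int_Q\big|s_k^{|\iota|}\partial^\iota F\big| .$$
By Jensen's inequality, $e^{2O_Q}$ is at most twice an average of exponentials $e^H$, with $H=\pm8s_k^{|\iota|}\partial^\iota F(x)$. The coefficients of $H$ vanish on $P_k(x_Q)$ and are bounded by $Cs_k\operatorname{dist}(x_Q,q)^{-2}$ elsewhere. So they satisfy (A.1). Therefore (A.3) holds for the walk at $x_Q$, with $e^{2O_Q}$ in place of $e^H$.

Suppose that $Q$ is a maximal high square and that $U_k(x_Q)\in[\beta_k-i,\beta_k-i+1]$, where $i\in\mathbb Z$. Then $O_Q\ge(i-1)^+$. Also $U_j(x_Q)<\beta_j\le y$ for $j<k$. Since $\beta_j-\beta_k\le2\log(1+k-j)$, the path lies in $\mathcal B_k(y,i^+,\beta_k-i)$. It follows that
$$
\begin{aligned}
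\mathbb P(Q\text{ is maximal high})&\le C(1+y)\pi_ke^{-\sqrt2\beta_k}\sum_{i\in\mathbb Z}(1+i^+)e^{\sqrt2\,i-2(i-1)^+}\\
&\le C(1+y)e^{-\sqrt2y}\,2^{-k}\omega_k .
\end{aligned}
$$
There are $4^k$ squares of side $2^{-k}\ell$. By (A.4), the expected sum of the sides of the maximal high squares is at most $C\ell(1+y)e^{-\sqrt2y}$. Returning from $\hat Z$ to $Z$ proves (i). ∎

### A.3 Proof of Proposition 2.1(ii)

Now let $P_j(x)$ be the union of the cells meeting $B(x,s_j)$. Take $\lambda=m_N/t_N$, which lies in $[1,2]$ for large $N$. For a constant $C_0$ chosen below, define
$$E_x=\{U_j(x)\le C_0\text{ for all }j\le N,\quad U_N(x)\ge-C_0\}.$$
This event has the required locality and translation properties, and it implies $\hat Z(x)\ge m_N-C$.

Expanding $\lambda^2$ gives
$$\pi_j\asymp2^{-j}\Big(\frac{(N+1)^{j/N}}{j+1}\Big)^{3/2}.$$
By convexity, $(N+1)^{j/N}\le j+1$ for $0\le j\le N$. Therefore
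$$\pi_{N-k}\le C2^k\pi_N,\qquad\pi_k\pi_{N-k}=\omega_k\pi_N.\tag{A.5}$$

*Step 1: $\mathbb P(E_x)\ge c\pi_N$.* Apply Lemma A.2 with $H=0$, and let $T$ be the walk $S(x)$ centered under $\mathbb Q$. By (A.2), it suffices to find a constant $C'$ such that
$$\mathbb Q\big(T_j\le C'\text{ for all }j\le N,\ T_N\ge-C'\big)\ge cN^{-3/2},\tag{A.6}$$
and then to choose $C_0$ large.

The increment $\Delta_j$ is a sum of independent centered variables bounded by $C/s_j$. By (2.1), we can couple it with a centered Gaussian $\gamma_j$ of the same variance, independently for different $j$, so that $\mathbb E_{\mathbb Q}|\Delta_j-\gamma_j|\le C/s_j$. The event $F_j=\{|\Delta_j-\gamma_j|>s_j^{-1/2}\}$ then has probability at most $Cs_j^{-1/2}$.

Let $N'=N-j_0\ge N/2$ and $\tilde T_j=\gamma_1+\dots+\gamma_j$. Consider
$$\mathcal G=\{\tilde T_j\le1\text{ for all }j\le N',\ \tilde T_{N'}\ge0\}.$$
Embed $\tilde T$ in a Brownian motion. The reflection principle gives $\mathbb Q(\mathcal G)\ge cN^{-3/2}$, with $c$ independent of $j_0$.

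For $j\le N'$, condition on $(\Delta_j,\gamma_j)$. On $\mathcal G$, the Gaussian walk with its $j$-th increment replaced by zero lies in $\mathcal B_{N'}(1+|\gamma_j|,1+2|\gamma_j|,-\gamma_j)$. Lemma A.1 and Cauchy–Schwarz give
$$\mathbb Q(\mathcal G\cap F_j)\le CN^{-3/2}\,\mathbb E_{\mathbb Q}\big[(1+|\gamma_j|)^2;F_j\big]\le CN^{-3/2}s_j^{-1/4}.$$
The sum over $j\le N'$ is at most $C2^{-j_0/4}N^{-3/2}$. Fix $j_0$ so that this is at most half the lower bound on $\mathbb Q(\mathcal G)$.

On $\mathcal G\setminus\bigcup_{j\le N'}F_j$, we have $|T_j-\tilde T_j|\le4$ for $j\le N'$. The last $j_0$ increments of $T$ are bounded by a deterministic constant. This proves (A.6).

*Step 2: the two-point estimate.* Suppose that $|x-x'|\le6\ell$. Let $k\in\{0,\dots,N\}$ be the largest index with $|x-x'|\le s_k/2$, and let $k=0$ if there is none. Then $|x-x'|\le6s_k$, and $|x-x'|>s_k/4$ unless $k=N$. Put $k'=\min(k+5,N)$. The three walks
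$$(U_j(x))_{j\le k},\qquad\big(U_{k'+j}(x)-U_{k'}(x)\big)_{j\le N-k'},\qquad\big(U_{k'+j}(x')-U_{k'}(x')\big)_{j\le N-k'}$$
depend on disjoint sets of cells. Indeed, if $k'<N$, then $P_{k'}(x)$ and $P_{k'}(x')$ are disjoint, and both lie in $P_k(x)$ when $k\ge1$. A walk of length zero involves no cell.

Let $i,l,l'$ be the integer parts of the three endpoints. On $E_x\cap E_{x'}$ we have $i\le C_0$, and the three paths lie respectively in
$$\mathcal B_k(C,C+|i|,i),\qquad\mathcal B_{N-k'}(C+|l|,C,l),\qquad\mathcal B_{N-k'}(C+|l'|,C,l').$$
Set $H_1=S_{k'}(x)-S_k(x)$ and $H_2=S_{k'}(x')-S_k(x)$. On the same event $|U_N(x)|$ and $|U_N(x')|$ are at most $C_0$, so
$$|H_1|\ge|i+l|-C,\qquad|H_2|\ge|i+l'|-C.\tag{A.7}$$

The coefficients of $H_1$ and $H_2$ are bounded by $Cs_k(s_k+\operatorname{dist}(x,q))^{-2}$. Thus each of the four forms $H=\pm3H_1\pm3H_2$ satisfies (A.1) with respect to each of the three walks.

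Bound $e^{3|H_1|+3|H_2|}$ by the sum of the four exponentials $e^H$. Each of them factors over the three sets of cells and the remaining cells. The last factor has bounded expectation, and (A.3) applies to the other three. Using (A.7), we get
$$\mathbb P(E_x\cap E_{x'})\le C\pi_k\pi_{N-k'}^2\sum_{i\le C_0}\ \sum_{l,l'\in\mathbb Z}(1+|i|)(1+|l|)(1+|l'|)\,e^{-\lambda(i+l+l')-3|i+l|-3|i+l'|}.$$
Since $\lambda\le2$, the exponent is at most $\lambda i-|i+l|-|i+l'|$. The sum is therefore bounded. Also $\pi_{N-k'}\asymp\pi_{N-k}$. By Step 1 and (A.5),
$$\frac{\mathbb P(E_x\cap E_{x'})}{\mathbb P(E_x)\mathbb P(E_{x'})}\le C\,\frac{\pi_k\pi_{N-k}^2}{\pi_N^2}\le C2^k\omega_k .$$
The integral of $|x-x'|^{-1}$ over the points $x'$ of index $k$ is at most $C2^{-k}\ell$. Summing over $k$ and using (A.4) proves (ii). ∎
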